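# The Dimension of Markovian Models for a Monitored Non-Markovian Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue et al. represent quantum colored noise with a rational spectrum of degree $2n$ by $n$ ancillary oscillators, and ask for more efficient representations. This paper bounds what any representation can achieve for their homodyne-monitored qubit. Let $D(T,\varepsilon)$ be the least ancillary dimension of a Markovian model that reproduces the law of the record on $[0,T]$ within total variation $\varepsilon\le1/2$. Nonlinear and time-varying models are allowed. If the spectrum $S(\omega)$ is rational and shares no pole with $S(-\omega)$, then $D(T,\varepsilon)$ has exact order $(\log(T/\varepsilon)/\log\log(T/\varepsilon))^n$ for $T\ge2$. Spectral factorization followed by truncation is then optimal up to a constant that depends on the system. With a non-Hermitian variant of the coupling operator, the same law holds for every rational spectrum. If the spectrum is not rational, and the correlation function is Hölder continuous with integrable power-law decay, then for the original coupling $D(T,\varepsilon)$ exceeds every power of $\log(T/\varepsilon)$ as $T\to\infty$. Corresponding bounds hold for whitening quantum filters.

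**Key words:** Non-Markovian quantum systems; Markovian embedding; Whitening quantum filter; Hankel rank; Lower bounds.

## 1. Introduction

A quantum system driven by colored noise can often be made Markovian by attaching damped oscillators to it [2]. Xue, Nguyen, James, Shabani, Ugrinovskii and Petersen [1] do this systematically. They factorize a rational spectrum, realize the factor as a linear quantum system, and apply quantum filtering theory to the augmented system. When the principal system is a qubit, the oscillators must be truncated, and the cost of the filter is set by the dimension that remains. The authors close by asking for more efficient ancillary representations.

Upper bounds are known for oscillator truncation [3], for the number of modes [4, 5] and for tensor network bond dimensions [6]. The lower bounds in [7, 8] count oscillators or exponentials, so they leave open whether a nonlinear ancillary system could be much smaller. On the filtering side, there are reduction methods for linear augmented models [9], exact reductions of finite-dimensional filters [10], and obstructions to exact finite-dimensional filters [11].

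The closest result is due to Wang [12]. For a qubit dephased by one classical Ornstein–Uhlenbeck field on a fixed time window, he shows that the least memory dimension has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. His lower bound requires the model to reproduce experiments with freely chosen interventions on the qubit. He also rules out finite exact memory for stationary classical Gaussian fields, gives a power-law lower bound for the triangular covariance, and bounds the truncation error for vacuum-damped modes.

In this paper, the model is only required to reproduce the homodyne record of the qubit example of [1], with no interventions. We prove three results.

1. For a rational spectrum of degree $2n$ that shares no pole with its reflection, the least ancillary dimension has order $(\log(T/\varepsilon)/\log\log(T/\varepsilon))^n$, jointly in the horizon and the error (Theorem 6).
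2. For a non-Hermitian variant of the coupling operator, this holds for every rational spectrum (Proposition 9).
3. For the original coupling and every non-rational spectrum satisfying Assumption 1, no polylogarithmic dimension suffices (Theorem 11).

Thus the number of modes in [1] reappears as the exponent in a bound valid for all models, and rationality is necessary for a bound of this kind. Wang's Ornstein–Uhlenbeck theorem is not a special case, since his spectrum is even and his error criterion is different.

Several ingredients are known. Bounding a quantum memory by the rank of a past–future matrix is standard [12, 13]. The Hankel matrix of words comes from bilinear realization theory [14], and the moment hierarchy from [15]. The appearance of a Weyl algebra parallels the cubic sensor problem [16]. The passage to long horizons is a sequential form of Kakutani's argument [17].

The paper is organized as follows. Section 2 reviews the model. Section 3 proves the dimension bounds, and Section 4 applies them to whitening filters. Conclusions are given in Section 5.

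## 2. A brief review of the monitored qubit model

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the spectrum and the qubit parameters, but not on time, on $\varepsilon$, or on the large integer $K$ used below.

### 2.1 Quantum colored noise

Let $a(\zeta)$ be annihilation operators on a Fock space, with $[a(\zeta),a^\dagger(\zeta')]=\langle\zeta,\zeta'\rangle$. The noise is the field $X(t)=a(g_t)+a^\dagger(g_t)$ in the vacuum state, where
$$\langle g_t,g_s\rangle=\kappa(t-s),\qquad \kappa(t)=\frac1{2\pi}\int S(\omega)e^{-i\omega t}\,d\omega .$$
The coupling strength is absorbed in $S$. The following assumption is always in force.

**Assumption 1.** The spectrum $S\ge0$ is integrable and nonzero. For some $\delta>0$,
$$|\kappa(t)|\le C(1+|t|)^{-1-\delta},\qquad |\kappa(t)-\kappa(s)|\le C|t-s|^\delta .$$

It covers all nonzero integrable rational spectra, Gaussian lines, and the Ohmic spectrum with exponential cutoff.

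### 2.2 The homodyne record

As in [1, Section 4.4], the Hamiltonian is $H(t)=\frac{\omega_q}2\sigma_z+\sigma_yX(t)$ and the probe couples through $\sqrt\gamma\,\sigma_x$, with $\omega_q\ne0$ and $\gamma>0$. We use the standard linear form of the filtering equation [18],
$$d\psi_t=-\big(iH(t)+\tfrac\gamma2\big)\psi_t\,dt+\sqrt\gamma\,\sigma_x\psi_t\,dY_t. \tag{1}$$
Here $\psi_0$ is a pure qubit state tensored with the vacuum. The Dyson series for (1) converges, and it still does after any power of the number operator is applied.

Under the reference law $\mathbf P_0$, the record $Y$ is a Wiener process with filtration $\mathcal F_t$. The physical law $\mathbf P$ has density $\|\psi_t\|^2$ on $\mathcal F_t$. The two expectations are $\mathbf E_0$ and $\mathbf E$. Let $\hat\rho_t$ be the normalized conditional state and put $\pi_t=\operatorname{tr}[\sigma_x\hat\rho_t]$. Under $\mathbf P$, the record has drift $2\sqrt\gamma\,\pi_t$.

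We describe the qubit by its components along $(\sigma_0,\dots,\sigma_3)=(I,\sigma_x,\sigma_y,\sigma_z)$, and write $E_{jk}$ for the corresponding $4\times4$ matrix units. Let $X_{\rm L}$ and $X_{\rm R}$ denote left and right multiplication by $X$. The unnormalized state satisfies $d\varrho=\mathcal L\varrho\,dt+M\varrho\,dY$, where
$$\begin{aligned}
M&=2\sqrt\gamma\,J,\qquad J=E_{01}+E_{10},\qquad \mathcal L=W-2\gamma(I-J^2),\\
W&=\omega_q(E_{21}-E_{12})+(X_{\rm L}+X_{\rm R})(E_{13}-E_{31})-i(X_{\rm L}-X_{\rm R})(E_{02}+E_{20}).
\end{aligned}\tag{2}$$
The map $[J,[J,\cdot]]$ fixes each matrix unit that connects $\{0,1\}$ with $\{2,3\}$. Hence
$$W=[J,[J,\mathcal L]]. \tag{3}$$

An *input* is a step function $f$ with values in $\{0,1\}$. It specifies the statistic $e_f=\exp(i\int_s^tf\,dY)$ and does not act on the system. By Itô's rule, $\mathbf E[e_f\hat\rho_t\mid\mathcal F_s]$ starts at $\hat\rho_s$ and evolves with generator $A_{f(t)}$, where
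$$A_0=\mathcal L,\qquad A_1=\mathcal L+iM-\tfrac12. \tag{4}$$
Its trace is $\mathbf E[e_f\mid\mathcal F_s]$.

### 2.3 The augmented system

Suppose $S$ is rational, with denominator of degree $2n$ in lowest terms. The realization theorem of [1, Section 3.3] provides $n$ oscillators $a=(a_1,\dots,a_n)^T$ with a number-preserving quadratic Hamiltonian and a loss operator linear in $a$. Their free evolution is $da=Fa\,dt+G_a\,dB$, with $F$ Hurwitz, and there is $g\in\mathbb C^n$ such that
$$X=g^\dagger a+a^\dagger g,\qquad \kappa(t)=g^\dagger e^{Ft}g\quad(t\ge0).$$
Equation (1) is this augmented system in the interaction picture. Leaving that picture and tracing out $B$ gives the whitening filter of [1]. In the rational case, $\varrho_t$ and $\hat\rho_t$ denote these states of the qubit and the oscillators, and $\mathcal L$ includes the free generator of the oscillators.

Since $S(\omega)=2\operatorname{Re}g^\dagger(-i\omega-F)^{-1}g$ has degree $2n$, the vector $g$ is cyclic for both $F$ and $F^\dagger$. Put
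$$\mathcal O=\operatorname{span}_{\mathbb R}\{(F^\dagger)^kg:k\ge0\},\qquad r=\dim_{\mathbb R}\mathcal O .$$
By cyclicity, $r$ is the least degree of a nonzero real polynomial divisible by the characteristic polynomial of $F$. Equivalently, $2r$ is the degree of the least common denominator of $S(\omega)$ and $S(-\omega)$. Thus $n\le r\le2n$, and $r=2n$ exactly when these two functions have no common pole.

## 3. Dimension bounds for Markovian models

### 3.1 Preliminary remarks

**Definition 2.** A *model with ancillary dimension $D$* consists of a state on $\mathbb C^2\otimes\mathbb C^D$ and a sequence of quantum instruments on this space. The outcome of the $j$th instrument is the path of increments of $Y$ on $[j-1,j]$. We write $D(T,\varepsilon)$ for the least $D$ such that some model has a record law within total variation $\varepsilon$ of $\mathbf P$ on $[0,T]$.

This includes every augmented system with a $D$-level ancilla, with arbitrary time-dependent Hamiltonians and couplings.

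The first lemma bounds the normally ordered moments of the environment.

**Lemma 3.** For all $\zeta_1,\dots,\zeta_k$,
$$\big(\mathbf E_0\|a(\zeta_1)\cdots a(\zeta_k)\psi_t\|^2\big)^{1/2}\le\prod_{i=1}^k\int_0^t|\langle\zeta_i,g_s\rangle|\,ds .$$
The same product bounds $\mathbf E|\operatorname{tr}[\sigma_jZ\hat\rho_t]|$ whenever $Z$ is a normally ordered product with one factor $a(\zeta_i)$ or $a^\dagger(\zeta_i)$ for each $i$.

**Proof.** For an index set $I$, put $\psi^I=\prod_{i\in I}a(\zeta_i)\psi$ and $N_I=(\mathbf E_0\|\psi^I\|^2)^{1/2}$. If $I\neq\emptyset$, then $\psi^I$ starts at zero and solves (1) with the extra drift $-i\sigma_y\sum_{i\in I}\langle\zeta_i,g_t\rangle\psi^{I\setminus i}$. Equation (1) preserves the mean square norm, so
$$N_I(t)\le\int_0^t\sum_{i\in I}|\langle\zeta_i,g_s\rangle|\,N_{I\setminus i}(s)\,ds .$$
Induction from $N_\emptyset=1$ gives the first claim. The second follows from $\mathbf E|\operatorname{tr}[\sigma_jZ\hat\rho_t]|=\mathbf E_0|\langle\psi_t,\sigma_jZ\psi_t\rangle|$ and the Cauchy–Schwarz inequality. □

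Consider a law for the increments of $Y$ on $[s,s+2\tau]$, where $s$ and $\tau$ are integers. Its *rank* is the rank of the bilinear form sending $(\phi,\phi')$ to the expectation of $\phi\phi'$. Here $\phi$ and $\phi'$ are bounded complex functions of the increments on the first and second half of the interval. In a model with ancillary dimension $D$, the conditional law given $\mathcal F_s$ has rank at most $4D^2$, because the form factors through a $2D\times2D$ matrix at time $s+\tau$.

**Definition 4.** The record is *$(\tau,N,\eta)$-rigid* if the following holds for every integer $s\ge0$. On an $\mathcal F_s$-event of probability at least $9/10$, the conditional law of the increments on $[s,s+2\tau]$ has total variation distance at least $\eta$ from every law of rank less than $N$.

**Lemma 5.** Suppose the record is $(\tau,N,\eta)$-rigid. If $T\ge2\tau$, $\varepsilon\le1/2$ and $T/\varepsilon>20\tau\eta^{-3}$, then $4D(T,\varepsilon)^2\ge N$.

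**Proof.** Suppose a model with $4D^2<N$ has a law $\mathbf Q$ within $\varepsilon$ of $\mathbf P$. Taking $s=0$ gives $\varepsilon\ge\eta$.

Consider the first $p=\lfloor T/2\tau\rfloor\ge T/4\tau$ blocks of length $2\tau$. Call a block good if the event in Definition 4 occurs at its start. By Markov's inequality, at least $p/2$ blocks are good, except with probability at most $1/5$.

Let $Z_j$ be the density of the absolutely continuous part of the conditional $\mathbf Q$-law of block $j$ with respect to its conditional $\mathbf P$-law. Given the past, the mean of $\sqrt{Z_j}$ is the Hellinger affinity of these two laws. It is at most $1$, and on a good block it is at most $\sqrt{1-\eta^2}\le e^{-\eta^2/2}$. With $Z=\prod_jZ_j$, successive conditioning gives
$$\mathbf E\big[\sqrt Z\,e^{\eta^2\#\{\text{good blocks}\}/2}\big]\le1 .$$
Therefore
$$\tfrac12\le1-\varepsilon\le\mathbf E\min(1,Z)\le\tfrac15+e^{-\eta^2p/4}.$$
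It follows that $\eta^2p\le5$, so $T\le20\tau\eta^{-2}$. Together with $\varepsilon\ge\eta$, this contradicts the hypothesis. □

### 3.2 Environments with rational spectra

Put $\Lambda(u)=\log u/\log\log u$ for $u\ge16$.

**Theorem 6.** Let $S$ be rational, with $n$ and $r$ as in Section 2.3. For all $T\ge2$ and $0<\varepsilon\le1/2$ with $T/\varepsilon\ge16$,
$$c\,\Lambda(T/\varepsilon)^{r/2}\le D(T,\varepsilon)\le C\,\Lambda(T/\varepsilon)^n .$$
In particular, if $S(\omega)$ and $S(-\omega)$ have no common pole, then $D(T,\varepsilon)\asymp\Lambda(T/\varepsilon)^n$.

The proof uses the filter in moment form. For $\zeta\in\mathcal O$, define the vector of formal power series
$$\chi_j(\rho;\zeta)=\operatorname{tr}\big[\rho\,\sigma_j\,e^{a^\dagger\zeta}e^{\zeta^\dagger a}\big],\qquad j=0,\dots,3 .$$
Write $g^\dagger\zeta=u(\zeta)+iv(\zeta)$ with $u$ and $v$ real, and let $\partial_w$ be the real directional derivative along $w$. The commutation relations show that, on $\chi$,
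$$X_{\rm L}=\partial_g+u-iv,\qquad X_{\rm R}=\partial_g+u+iv .$$
Free evolution replaces $a$ by $e^{Ft}a$ in normally ordered expressions. Its generator on $\chi$ is therefore the derivative $\mathcal D$ along the vector field $F^\dagger\zeta$. Hence
$$\begin{aligned}
\mathcal L&=\mathcal D+W-2\gamma(I-J^2),\\
W&=\omega_q(E_{21}-E_{12})+2(E_{13}-E_{31})(\partial_g+u)-2(E_{02}+E_{20})v .
\end{aligned}\tag{5}$$
Equations (3) and (4) still hold. The trace is the functional $\ell(\chi)=\chi_0(0)$, and $\ell\mathcal L=0$.

**Lemma 7.** Let $\mathcal A$ be the unital algebra generated by the operators $(\operatorname{ad}\mathcal L)^kM$, $k\ge0$. There are linear coordinates $x_1,\dots,x_r$ on $\mathcal O$ such that $E_{00}x_j^2$ and $E_{00}\partial_{x_j}^2$ belong to $\mathcal A$ for every $j$.

**Proof.** The algebra is invariant under $\operatorname{ad}\mathcal L$. It contains $J$, and it contains $W$ by (3). So it is also invariant under $\operatorname{ad}\mathcal D$.

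The operator $W$ is the sum of a constant term, a term linear in $\zeta$, and a derivative term. For a linear form $l$ we have $[\mathcal D,l]=l\circ F^\dagger$, while $[\mathcal D,\partial_w]=-\partial_{F^\dagger w}$. The three terms thus lie in finite-dimensional invariant subspaces of $\operatorname{ad}\mathcal D$, with spectra in $\{0\}$, the open left half-plane and the open right half-plane, respectively. Polynomials in $\operatorname{ad}\mathcal D$ separate them, so each belongs to $\mathcal A$.

In particular, $\Omega=E_{21}-E_{12}\in\mathcal A$. Now
$$E_{12}=-J^2\Omega,\quad E_{21}=\Omega J^2,\quad E_{11}=E_{12}E_{21},\quad E_{01}=JE_{11},\quad E_{10}=E_{11}J .$$
Hence $\mathcal A$ contains all $E_{jk}$ with $j,k\le2$, and also $E_{33}$. Any single matrix entry of an element of $\mathcal A$ can therefore be isolated.

Put $u_k=u\circ(F^\dagger)^k$ and $v_k=v\circ(F^\dagger)^k$. Isolating entries and applying $\operatorname{ad}\mathcal D$ shows that $\mathcal A$ contains $E_{13}\partial_w$ and $E_{31}\partial_w$ for $w\in\mathcal O$, as well as $E_{13}u_k$, $E_{31}u_k$ and $E_{02}v_k$. Taking products gives
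$$E_{00}\partial_w\partial_{w'},\quad E_{00}u_k^2,\quad E_{00}v_k\ \in\mathcal A\qquad(w,w'\in\mathcal O). \tag{6}$$
Since $g$ is cyclic for $F$, the forms $u_k,v_k$ separate the points of $\mathbb C^n$. Choose the coordinates among them. □

**Proof of Theorem 6.** The commutator $[a_j(t),X(s)]=(e^{F(t-s)}g)_j$ of the free fields decays exponentially for $s\le t$. By Lemma 3, normally ordered oscillator moments of order $k$ have expected modulus at most $C^k$, uniformly in time.

*Upper bound.* Let $\mathsf N=a^\dagger a$, and let $\Pi$ project onto $\mathsf N\le K$. Replace the interaction $\sigma_yX$ by $\sigma_y\Pi X\Pi$. The resulting state $\varrho^K_t$ stays in the range of $\Pi$, so this is a model with $D=\binom{K+n}n$.

The difference $\Delta=X-\Pi X\Pi$ satisfies
$$\Delta^\dagger\Delta\le C(\mathsf N+1)1_{\mathsf N\ge K}\le C(K+1)\binom{\mathsf N}K .$$
By Lemma 3, the mean of $\binom{\mathsf N}K$ is at most $C^K/K!$. The modified propagator is positive and preserves the trace in the mean, so it does not increase $\mathbf E_0\|\cdot\|_1$ on Hermitian operators. Duhamel's formula and the Cauchy–Schwarz inequality give
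$$\mathbf E_0\|\varrho_T-\varrho_T^K\|_1\le2\int_0^T\mathbf E_0\|\Delta\varrho_t\|_1\,dt\le\frac{T\,C^K}{\sqrt{K!}}. \tag{7}$$
This bounds the total variation distance between the records. It is at most $\varepsilon$ for some $K\le C\Lambda(T/\varepsilon)$.

*Lower bound.* We show that for large $K$ the record is $\big(1,\binom{K+r}r,K^{-CK}\big)$-rigid. Lemma 5, with $K$ of order $\Lambda(T/\varepsilon)$, then gives the claim. Bounded values of $T/\varepsilon$ are covered by $D\ge1$.

*Step 1: a finite hierarchy.* Measure a series by the sum of the moduli of its coefficients. The degree-$k$ part $\chi^{[k]}(\hat\rho_t)$ has expected norm at most $C^k/k!$ for $k\ge1$. Rescale the coordinates so that
$$\mathbf E\sum_{k\ge1}\|\chi^{[k]}(\hat\rho_t)\|\le\tfrac1{100}\quad\text{for all }t. \tag{8}$$

Let $d=K^2$, and compress $A_0,A_1$ to polynomials of degree at most $d$. The compressed operators have norm at most $Cd$. Fix $s$, and start them from the truncation of $\chi(\hat\rho_s)$.

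The only omitted term comes from degree $d+1$, and $|e_f|=1$. So for every input on $[s,s+2]$, the error in the coefficients of degree at most $d$ is bounded by the single random variable
$$C^d\int_s^{s+2}\mathbf E\big[\|\chi^{[d+1]}(\hat\rho_t)\|\,\big|\,\mathcal F_s\big]\,dt .$$
Its mean is at most $C^d/d!$, so it is at most $e^{-d}$ with probability $1-o(1)$.

Let $y$ be the compressed solution at time $s+1$ for the input $f=0$. By (8) and Markov's inequality, there is an $\mathcal F_s$-event of probability at least $9/10$ on which the error bound holds and
$$\|y_0-1\|\le\tfrac12,\qquad\|y\|\le5. \tag{9}$$
We work on this event.

*Step 2: words from bounded statistics.* Let $h=d^{-2}$. The Markov brothers' inequality gives $|p'(0)|\le(2d^2/h)\max_{[0,h]}|p|$ for polynomials of degree at most $d$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[0,h]$, of norm at most $2d^4$, with $\int p\,d\mu=p'(0)$ for all such $p$. Taylor expansion shows that, for large $K$ and any operator $Z$ of norm at most $Cd$,
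$$\Big\|\int e^{tZ}\,d\mu(t)-Z\Big\|\le e^{-d}. \tag{10}$$

After time $s+1$, let $f$ take the values $i_1,\dots,i_k$ for durations $t_1,\dots,t_k\le h$, and then vanish. The resulting functional at time $s+1$ is
$$\ell\, e^{t_kA_{i_k}}\cdots e^{t_1A_{i_1}} .$$
Before time $s+1$, let $f$ vanish at first and then follow such a pattern, ending exactly at $s+1$. The resulting vector is
$$e^{t_kA_{i_k}}\cdots e^{t_1A_{i_1}}e^{-(t_1+\dots+t_k)A_0}y=\big(e^{t_k\tilde A_{i_k}}\cdots e^{t_1\tilde A_{i_1}}I\big)y,$$
where $\tilde A_iZ=A_iZ-ZA_0$. For $k\le CK$, these patterns fit in a unit interval.

Integrate each duration against $\mu$. By (10), we obtain any word of length at most $CK$ in the $A_i$ on the future side, and any such word in the $\tilde A_i$ on the past side. The statistics used are bounded by $K^{CK}$, and the errors are at most $K^{CK}e^{-d}$.

*Step 3: an invertible matrix.* Before compression, $\tilde A_0=\operatorname{ad}\mathcal L$, and $\tilde A_1-\tilde A_0$ is left multiplication by $iM-\frac12$. Taking commutators shows that left multiplication by any element of $\mathcal A$ is a noncommutative polynomial in $\tilde A_0,\tilde A_1$.

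Let $\alpha,\beta\in\mathbb N^r$ have degree at most $K$. By Lemma 7, $\prod_j(E_{00}x_j^2)^{\beta_j}$ is obtained from $I$ by a combination of words in the $\tilde A_i$, of length at most $CK$ and total coefficient weight at most $C^K$. Likewise, $\prod_j(E_{00}\partial_{x_j}^2)^{\alpha_j}/(2\alpha)!$ is such a combination of words in the $A_i$.

Each letter changes the degree by at most one. Compression therefore does not affect $\ell$ composed with a word of length less than $d$. Step 2 now yields past statistics $\phi_\beta$ and future statistics $\phi'_\alpha$, bounded by $K^{CK}$, such that
$$\mathbf E[\phi_\beta\phi'_\alpha\mid\mathcal F_s]=\big(\text{coefficient of }x^{2\alpha}\text{ in }x^{2\beta}y_0\big)+O(K^{CK}e^{-K^2}).$$

By (9), the matrix of main terms is within $1/2$ of the identity in the $\ell^1$ operator norm. Changing the law by $\eta$ in total variation changes each entry by at most $2\eta K^{CK}$. For $\eta=K^{-C'K}$ with $C'$ large, the matrix stays invertible. Its size is $\binom{K+r}r$, which proves rigidity. □

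Lorentzian lines with positive center frequencies share no poles with their reflections. This gives the following special case.

**Corollary 8.** Let $S$ be a positive combination of $n$ distinct Lorentzians with positive center frequencies. Then $D(T,\varepsilon)\asymp\Lambda(T/\varepsilon)^n$ in the range of Theorem 6. As $D\to\infty$, the longest horizon on which a model with ancillary dimension $D$ stays within total variation $1/2$ is $\exp(\Theta(D^{1/n}\log D))$.

The coupling $\sigma_y$ senses only one quadrature of the noise. When both quadratures act on the qubit, the condition on the poles is not needed.

**Proposition 9.** Replace the direct coupling operator $z=\sigma_y$ of [1] by $z=\sigma_y+ib\sigma_z$, with $b\ne0$ real. Then, for every rational $S$, $D(T,\varepsilon)\asymp\Lambda(T/\varepsilon)^n$ in the range of Theorem 6.

**Proof.** The Hamiltonian gains the term $b\sigma_zX'$, where $X'$ is $X$ with $g$ replaced by $ig$. Lemma 3 and (7) change only by factors $C^k$ and $C^K$. Define $\chi$ on all of $\mathbb C^n=\mathcal O+i\mathcal O$. The operator $W$ in (5) gains
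$$2b(E_{21}-E_{12})(\partial_{ig}+v)+2b(E_{03}+E_{30})u .$$
The proof of Lemma 7 still gives (6). It now also gives $E_{00}\partial_w\in\mathcal A$ for $w\in i\mathcal O$. Choose $2n$ coordinates among the forms $u_k,v_k$.

Suppose first that $v(w_0)=1$ for some $w_0\in\mathcal O$. The identity
$$[\partial_w\partial_{w_0},v]=\partial_w+v(w)\partial_{w_0}$$
gives $E_{00}\partial_{w_0}\in\mathcal A$, and then $E_{00}\partial_w\in\mathcal A$ for every $w\in\mathcal O$. So all directions are available.

Otherwise, every $v_k$ vanishes on $\mathcal O$ and every $u_k$ vanishes on $i\mathcal O$. Then $\mathbb C^n=\mathcal O\oplus i\mathcal O$, and each vector of the dual basis lies in one of the two summands.

In both cases, Lemma 7 holds with $2n$ coordinates. The proof of Theorem 6 then applies with $2n$ in place of $r$. □

**Remark 10.** At $s=0$, Step 3 also applies to signed measures. So for the coupling $\sigma_y$, any linear scheme that reproduces the record law on $[0,2]$ within $\varepsilon\le1/16$ must pass at least $c\Lambda(1/\varepsilon)^r$ numbers across time $1$. This covers truncated hierarchies and tensor networks that do not preserve positivity.

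### 3.3 Environments with non-rational spectra

We return to the coupling $\sigma_y$.

**Theorem 11.** Suppose $S$ satisfies Assumption 1 and is not rational. For every $\nu>0$ there is $T_0$ such that
$$D(T,\varepsilon)\ge\big(\log(T/\varepsilon)\big)^\nu\qquad(T\ge T_0,\ 0<\varepsilon\le1/2).$$

The preceding method does not suffice here. The function $\kappa$ need not be differentiable, and near zero it may agree with the correlation function of a rational spectrum. Instead, we extract exponentials of the field at separated times. The Gaussian noise contributes a factor with quadratic exponent, which the bounded qubit cannot cancel.

The kernel $\kappa(t+t')$ on $t,t'>0$ has infinite rank. Otherwise the translates of $\kappa$ would span a finite-dimensional space, $\kappa$ would be an exponential polynomial on $(0,\infty)$, and $S$ would be rational. This is Kronecker's theorem. Given $m$, we can therefore choose an integer $\tau$ and times
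$$0<t_1<\dots<t_{2m}<\tau<t_{2m+1}<\dots<t_{4m}<2\tau$$
such that the matrix $(\kappa(t_j-t_i))_{i\le2m<j}$ is invertible. Fix the start $s$ of a block, and measure time from it. Constants may now depend on $m$, $\tau$ and the $t_j$, but not on $s$.

*Time-ordered series.* Treat $X_{\rm L}(t)$ and $X_{\rm R}(t)$, $0\le t\le2\tau$, as commuting symbols. For a series $\Psi$ in these symbols with $4\times4$ matrix coefficients, let $\langle\Psi\rangle$ be the trace obtained by applying its time-ordered version to $\hat\rho_s$. If $U_f$ is the Dyson series of (4), then $\mathbf E[e_f\mid\mathcal F_s]=\langle U_f\rangle$.

Wick's theorem expands a time-ordered product into contractions times normally ordered products. For $t\ge t'$, the contraction of a symbol at $t$ with $X_{\rm L}(t')$ is $\kappa(t-t')$. Its contraction with $X_{\rm R}(t')$ is $\overline{\kappa(t-t')}$.

Call $X_\bullet(t)$ and $(X_\bullet(t)-X_\bullet(t'))/|t-t'|^\theta$ *unit symbols*, where $\bullet\in\{{\rm L},{\rm R}\}$. Choose $0<\theta\le\min(1,\delta/2)$ so small that
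$$\int|\kappa(t+h)-\kappa(t)|\,dt\le C|h|^\theta .$$
This is possible by interpolating the two bounds in Assumption 1.

Contractions between unit symbols are then bounded. By Lemma 3, a normally ordered product of $k\ge1$ unit symbols has expected modulus at most $C^k$, uniformly in $s$. Counting partial pairings gives the bound $(C\sqrt k)^k$ for a time-ordered product.

Write $\Psi=O[\epsilon,B]$ if $\Psi$ is a sum of integrals of monomials in unit symbols, and the total norms $w_k$ of its degree-$k$ coefficients satisfy
$$\sum_kw_kx^k\le\epsilon e^{Bx}\qquad(x\ge1).$$
Under multiplication of series, the values of $\epsilon$ multiply and the values of $B$ add. Taking $x=1+k/B$ gives $w_k\le\epsilon e^B(eB/k)^k$. Therefore, for $B\ge1$,
$$\Psi=O[\epsilon,B]\quad\Longrightarrow\quad\mathbf E|\langle\Psi\rangle|\le\epsilon\,e^{CB^2}. \tag{11}$$
Every propagator within the block is $O[1,C]$. On an interval of length $t\le1$, the sum of its Dyson terms of order at least $j$ is $O[t^j,C]$.

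Let $U_*$ be the propagator for $f=0$, with the dephasing channel $J^2$ inserted at each $t_j$. For $\lambda=(\lambda',\lambda'')\in\mathbb C^{2m}\times\mathbb C^{2m}$, define
$$G(\lambda)=\Big\langle U_*\prod_{j=1}^{4m}\big(2\cosh\lambda_jX_{\rm L}(t_j)+2\cosh\lambda_jX_{\rm R}(t_j)\big)\Big\rangle .$$

**Lemma 12.** There is a finite expansion $G=\sum_ke^{\Theta_k}\Phi_k$ with the following properties.

1. The $\Theta_k$ are distinct quadratic forms, independent of $s$ and of the record. The block of each that couples $\lambda'$ to $\lambda''$ has rank at least $m$.
2. The $\Phi_k$ are entire, with $\Phi_k(0)\ge1$ and $\mathbf E|\Phi_k(\lambda)|\le Ce^{C|\lambda|}$.

**Proof.** Expand the product into terms $e^Z$, where $Z=\sum_j\pm\lambda_jX_{\bullet_j}(t_j)$. Contractions within $e^Z$ sum to a factor $e^\Theta$, where $\Theta$ is half the contraction of $Z$ with itself.

Up to row and column signs, the mixed block of $\Theta$ is the matrix $(\kappa(t_j-t_i))$ with some rows conjugated. Either at least $m$ rows are conjugated, or at least $m$ are not. Those rows are independent, so the rank is at least $m$.

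Let $\Phi$ be the remaining factor. The degree-$k$ coefficients of $U_*$ have total norm at most $C^{k+1}/k!$. Sort the Wick terms by the number $l$ of uncontracted factors $Z$, the number $j$ of symbols of $U_*$ contracted with $Z$, and the number $i$ of other symbols of $U_*$. This gives
$$\mathbf E|\Phi(\lambda)|\le C\sum_{l,j,i\ge0}\frac{(C|\lambda|)^l}{l!}\,\frac{(C|\lambda|)^j}{j!}\,\frac{(C\sqrt i)^i}{i!}\le Ce^{C|\lambda|}.$$
The bound holds coefficientwise, so $\Phi$ is almost surely entire. Also $\Phi(0)=\langle U_*\rangle=1$, by trace preservation. Finally, collect the terms with equal $\Theta$. □

The next lemma shows that the record determines $G$ at a cost whose exponent does not depend on $m$.

**Lemma 13.** For large $K$, there are past statistics $\phi_{\lambda'}$ and future statistics $\phi'_{\lambda''}$, bounded by $\exp(CK^{48})$, such that
$$\mathbf E\big|\mathbf E[\phi_{\lambda'}\phi'_{\lambda''}\mid\mathcal F_s]-G(\lambda)\big|\le\exp(-K^{11})\qquad(|\lambda|\le K^3).$$

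**Proof.** At a fixed time, put $V=J^2W^2J^2$. By (2), this matrix is supported on the components $\{0,1\}$, where
$$V=\begin{pmatrix}B^2&\omega_qB\\-\omega_qB&-\omega_q^2-A^2\end{pmatrix},\qquad A=X_{\rm L}+X_{\rm R},\quad B=-i(X_{\rm L}-X_{\rm R}).$$
The matrix $JVJ$ is its adjugate. Hence
$$V+JVJ=-\big(\omega_q^2+2X_{\rm L}^2+2X_{\rm R}^2\big)J^2,\qquad VJVJ=(X_{\rm L}^2-X_{\rm R}^2)^2J^2 .$$
Moreover,
$$X_{\rm L}^{2k}+X_{\rm R}^{2k}=2^{1-k}\sum_j\binom k{2j}(X_{\rm L}^2+X_{\rm R}^2)^{k-2j}(X_{\rm L}^2-X_{\rm R}^2)^{2j}.$$
Together with (3), these identities express $(X_{\rm L}^{2k}+X_{\rm R}^{2k})J^2$ as a combination of words in the two letters $M$ and $[\mathcal L,M]$. The words have length at most $C(k+1)$ and total weight at most $C^{k+1}$.

Put $q=K^{12}$, and truncate each hyperbolic cosine at degree $q$. This changes the series defining $G$ by $O[e^{-q},CK^3]$. By (11), the mean error is at most $e^{-q+CK^6}$. The insertion at each $t_j$ is now a combination of words of length at most $Cq$, with total weight at most $e^{CK^3}$.

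Put $h=e^{-q^3}$, and implement the letters on consecutive short intervals after $t_j$. Write $U_0,U_1$ for the propagators with constant input over a duration $h$. Write $U_{10},U_{01}$ for two such steps, with the inputs listed in time order. Dyson expansion gives
$$\begin{aligned}
h^{-1}(U_1-U_0)+\tfrac12U_0&=iM+O[h,C],\\
h^{-2}(U_{10}-U_{01})&=i[\mathcal L(t_j),M]+O[(qh)^\theta,C].
\end{aligned}$$
In the second line, the first-order terms cancel exactly. In the second-order terms, each $X_\bullet(t)$ is $X_\bullet(t_j)$ plus a unit symbol times a factor at most $(Cqh)^\theta$.

Use $f=0$ elsewhere. Starting the next idle propagator at the end of a word, rather than at $t_j$, changes it by $O[qh,C]$. For large $K$ the windows are disjoint and do not cross $\tau$ or $2\tau$. The resulting combination of statistics $e_f$ therefore factors as $\phi_{\lambda'}\phi'_{\lambda''}$.

Each product has at most $Cq$ factors, all of them $O[1,C]$. The total implementation error is thus $O[e^{CK^3}q(qh)^\theta,Cq]$. By (11), its mean is at most $e^{-\theta q^3+Cq^2}$. The statistics are bounded by $h^{-Cq}=e^{Cq^4}$. □

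**Proof of Theorem 11.** Distinct complex quadratic forms have distinct real parts. After relabelling, there is therefore a ball $\mathcal B$ inside the unit ball of $\mathbb C^{4m}$ on which
$$\operatorname{Re}\Theta_1\ge\operatorname{Re}\Theta_k+c\qquad(k\ne1). \tag{12}$$
By Lemma 12, there are linear maps $R,R':\mathbb C^m\to\mathbb C^{2m}$ such that the mixed part of $\Theta_1(R\xi,R'\xi')$ is $\xi^T\xi'$.

Choose $z$ uniformly in the ball concentric with $\mathcal B$ of half its radius, independently of the record. Let $\Xi$ consist of the points of $K^{-1}\mathbb Z^m$ in a fixed small ball about zero, so that $|\Xi|\asymp K^m$. If this ball is small enough, then
$$\lambda_{\xi\xi'}=K^3\big(z+(R\xi,R'\xi')\big)\in K^3\mathcal B\qquad(\xi,\xi'\in\Xi).$$
The past component of $\lambda_{\xi\xi'}$ does not depend on $\xi'$, and the future component does not depend on $\xi$. Completing the square gives
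$$\Theta_1(\lambda_{\xi\xi'})=\alpha(\xi)+\beta(\xi')-\tfrac12K^6|\xi-\xi'|^2,\qquad|\alpha|,|\beta|\le CK^6. \tag{13}$$

We claim that the following hold with probability $1-o(1)$ over $z$ and the record, uniformly in $s$.

1. All values $|\Phi_k(\lambda_{\xi\xi'})|$ are at most $\exp(K^{7/2})$.
2. All errors in Lemma 13 at the points $\lambda_{\xi\xi'}$ are at most $\exp(-K^{10})$.
3. At least half of the points $\xi\in\Xi$ satisfy $|\Phi_1(\lambda_{\xi\xi})|\ge\exp(-K^{7/2})$.

The first two follow from Markov's inequality and a union bound.

For the third, $\log|\Phi_1|$ is subharmonic and nonnegative at zero. The average of its negative part over $|\lambda|\le K^3$ is therefore at most the average of its positive part. By Lemma 12 and Jensen's inequality, the latter has expectation at most $CK^3$. Each $\lambda_{\xi\xi}$ is uniform on a set that fills a fixed fraction of this ball. So the required inequality fails at a given $\xi$ with probability at most $CK^{-1/2}$. One more application of Markov's inequality proves the claim.

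Restrict $\xi$ and $\xi'$ to the points in item 3, and put $\eta=\exp(-K^{49})$. Take any law within $\eta$ of the true conditional law. Form its past–future matrix from the statistics of Lemma 13 at the points $\lambda_{\xi\xi'}$. Multiply the rows by $e^{-\alpha(\xi)}$ and the columns by $e^{-\beta(\xi')}$. By (12), (13) and items 1 and 2, the entries become
$$e^{-K^6|\xi-\xi'|^2/2}\,\Phi_1(\lambda_{\xi\xi'})+O(e^{-cK^6}).$$

The diagonal entries have modulus at least $\frac12\exp(-K^{7/2})$. Distinct grid points are at distance at least $1/K$, so the other entries have modulus at most $\exp(-K^4/3)$. The matrix is diagonally dominant, and hence has rank at least $cK^m$.

By Fubini's theorem, a suitable $z$ exists on an $\mathcal F_s$-event of probability at least $9/10$. The record is therefore $(\tau,cK^m,\exp(-K^{49}))$-rigid for large $K$. Lemma 5 gives $D(T,\varepsilon)\ge c(\log(T/\varepsilon))^{m/98}$ for large $T$. Choose $m>98\nu$. □

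**Corollary 14.** Under Assumption 1, $D(T,1/2)$ is bounded by a power of $\log T$ as $T\to\infty$ if and only if $S$ is rational.

## 4. Application to quantum filtering

Consider any augmented system consisting of the qubit and a $D$-level ancilla, with the same probe and arbitrary time-dependent Hamiltonian and unobserved dissipation. Run its whitening filter on the true record of Section 2.2, and let $\tilde\pi_t$ be the resulting estimate of $\sigma_x$. Say that the filter has error at most $\varepsilon$ if
$$\frac1T\int_0^T\mathbf E(\pi_t-\tilde\pi_t)^2\,dt\le\varepsilon .$$

**Theorem 15.** Let Assumption 1 hold.

1. If $S$ is rational, $T\ge2$ and $\varepsilon\le1/16$, then error at most $\varepsilon$ requires $D\ge c\Lambda(1/\varepsilon)^{r/2}$. The truncated filter attains this error with $D\le C\Lambda(T/\varepsilon)^n$. The two orders agree when $T$ is fixed and $r=2n$.
2. If $S$ is not rational, then for every $\nu>0$ there are $T_0$ and $\varepsilon_0>0$ such that error at most $\varepsilon$ requires $D\ge(\log(1/\varepsilon))^\nu$ whenever $T\ge T_0$ and $\varepsilon\le\varepsilon_0$.

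**Proof.** Under the model's law $\mathbf Q$, the record has drift $2\sqrt\gamma\,\tilde\pi_t$. By Girsanov's theorem, the relative entropy of $\mathbf P$ with respect to $\mathbf Q$ on $[0,T]$ is at most $2\gamma T\varepsilon$.

Suppose the record is $(\tau,N,\eta)$-rigid, with $4D^2<N$ and $T\ge2\tau$. The chain rule over blocks and Pinsker's inequality bound the same relative entropy below by $\frac9{10}\cdot2\eta^2\cdot T/4\tau$. Hence $\varepsilon\ge\eta^2/(5\gamma\tau)$. The rigidity estimates in the proofs of Theorems 6 and 11 now give the two lower bounds.

For the truncated filter, normalizing the states gives
$$\mathbf E(\pi_t-\tilde\pi_t)^2\le2\,\mathbf E|\pi_t-\tilde\pi_t|\le4\,\mathbf E_0\|\varrho_t-\varrho^K_t\|_1 .$$
The upper bound follows from (7). □

## 5. Conclusions

For the monitored qubit of [1] and a rational spectrum that shares no pole with its reflection, the truncated oscillator model has the smallest possible order of dimension, jointly in horizon and accuracy. Nonlinear or time-varying ancillary systems can improve only the constant. With a non-Hermitian variant of the coupling, this is true for every rational spectrum. For the original coupling and under Assumption 1, rational spectra are exactly those that admit models of polylogarithmic dimension.

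Two questions remain open. For the coupling $\sigma_y$ and a spectrum with common poles, the exponent has only been located between $r/2$ and $n$. Also, the constants depend on the spectrum and have not been optimized, so substantial savings at moderate accuracy and short horizons are not excluded.
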